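\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A global normal form of exact augmented Lagrangians for constrained optimization problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact augmented Lagrangian of Di Pillo--Grippo type for problems with equality and inequality constraints in Hilbert spaces. Dolgopolik described its minimizers and stationary points under a nonlocal constraint qualification, assuming that it attains its minimum. We determine the function itself up to a change of variables. For every large penalty parameter, a homeomorphism of an entire sublevel set turns it into $f(y)+\|v\|^2+\|u\|^2$, where $f$ is the objective function, $y$ is a feasible point, $v$ is a normal vector to the feasible set at $y$, and $u$ is a free variable. No attainment, compactness, second order or strict complementarity condition is needed, and the data are only required to have Lipschitz first derivatives. Complete exactness is one consequence. We also deduce that the augmented Lagrangian and the constrained problem share the homotopy types of sublevel sets, critical groups, mountain pass levels, the Palais--Smale property and {\L}ojasiewicz exponents.
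\end{abstract}

\section{Introduction}

An exact penalty function replaces a constrained problem by a single unconstrained one. The classical examples are nonsmooth. Fletcher \cite{Fletcher} obtained a smooth one by inserting an estimate of the multipliers into the augmented Lagrangian. Di Pillo and Grippo \cite{DG79,DG82} showed that one may instead keep the multipliers as independent variables and minimize in the primal and dual variables jointly. Functions of this kind, called exact augmented Lagrangians, were refined in \cite{DL} and extended to cone constraints in \cite{D18}.

Dolgopolik \cite{DI,DII} carried the theory over to Hilbert spaces. Theorem~1 of \cite{DII} assumes that the data are of class $C^2$, that a nonlocal constraint qualification holds, and that the augmented Lagrangian attains its minimum for arbitrarily large penalty parameters. Its conclusion is \emph{complete exactness}: optimal values and global solutions of the two problems agree, and, below a given level, stationary points are KKT points and local minimizers yield local solutions. The later paper \cite{D25} obtains global exactness of penalty functions and existence of global saddle points from well-posedness instead of nonlocal regularity.

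These results compare the two problems at distinguished points. They do not tell whether a saddle point keeps its type, whether two local solutions remain separated by the same barrier, or whether sublevel sets keep their shape. A list of stationary points cannot settle such questions, since without compactness the topology of sublevel sets may change at levels containing no stationary point.

The aim of this article is to compare the two problems at all points below a given level. We drop the attainment assumption of \cite[Thm.~1]{DII}, weaken its smoothness assumption, retain its constraint qualification, and prove that
\[
  \LL(\Theta(y,v,u),c)=f(y)+\|v\|^2+\|u\|^2
\]
for a homeomorphism $\Theta$ onto the sublevel set of the augmented Lagrangian $\LL$. Here $y$ is feasible, $v$ is normal to the feasible set at $y$, and $u$ ranges over the space of multipliers. We are not aware of such a result even in finite dimensions.

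Some finer comparisons are known for related functions and equality constraints in finite dimensions. Approximate first and second order critical points of Fletcher's function are analysed in \cite{GEB}. A smooth penalty preserving second order stationary points and the {\L}ojasiewicz exponent is given in \cite{XLT}, and the Morse homology of the ordinary Lagrangian is computed in \cite{SX}. Our formula resembles the splitting lemma of Gromoll and Meyer \cite{GM}, which is local, and the global normal form of smooth Polyak--{\L}ojasiewicz functions \cite{BCR}, all of whose critical points are minimizers. Neither applies here, as $\LL$ may be merely Lipschitz and its stationary points may be degenerate and nonisolated.

Our proof combines two known ideas. One is to match the level sets of two functions along a flow, as is done for Lyapunov functions \cite{Meyer,GSW}. The other is that the step of a constrained optimization method can be a descent direction for both nonsmooth \cite{Han} and smooth \cite{PY} exact penalties. The main work is to construct one flow suitable for both, and to prove that the matching is continuous at KKT points.

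Section~\ref{sec:prelim} contains the definitions and the main theorem. Its consequences for critical point theory are derived in Section~\ref{sec:crit}, and an isoperimetric problem is treated in Section~\ref{sec:var}. The main theorem is proved in the appendix.

\section{Preliminaries and the main result}\label{sec:prelim}

\subsection{Exact augmented Lagrangians}

Let $X$ and $H$ be real Hilbert spaces, and let $f\colon X\to\R$, $F\colon X\to H$ and $g\colon X\to\R^m$ be continuously Fr\'echet differentiable. We consider the problem
\[
  \min\ f(x)\quad\text{subject to}\quad F(x)=0,\quad g(x)\le 0. \eqno{(\mathcal P)}
\]
Its feasible set $\FF$ is assumed to be nonempty, its optimal value is $f_*$, and $\FF(t)=\{y\in\FF\mid f(y)\le t\}$. An optimal solution need not exist. Inequalities and maxima in $\R^m$ are taken coordinatewise, and $g_+=\max\{g,0\}$.

Put $Y=H\times\R^m$, and write $\nu=(\lambda,\mu)\in Y$ and $z=(x,\nu)\in X\times Y$. Define
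\begin{gather*}
  G=(F,g),\qquad A(x)=DG(x),\qquad K=\{0\}\times\R^m_-,\qquad K^\circ=H\times\R^m_+,\\
  L(x,\nu)=f(x)+\ip{\nu}{G(x)},\qquad
  \theta(x)=\dist(G(x),K)=\big(\|F(x)\|^2+|g_+(x)|^2\big)^{1/2}.
\end{gather*}
The KKT points of $(\mathcal P)$ are the zeros of the residual
\[
  R(z)=\|\nabla_xL(x,\nu)\|+\|F(x)\|+|\max\{g(x),-\mu\}|.
\]

As in \cite{DII}, let $\phi\colon[0,\infty)\to[0,\infty]$ be convex, nondecreasing and lower semicontinuous, vanish exactly at $0$, and be finite near $0$. Let $\psi\colon[0,\infty)^m\to\R$ be concave and continuously differentiable, with $\max\psi=\psi(0)>0$. Set $\Omega=\{x\mid\psi(g_+(x))>0,\ \phi(\|F(x)\|^2)<\infty\}$ and
\begin{gather*}
  B(x)\nu=A(x)A(x)^*\nu+\big(0,\diag(g_i(x)^2)\mu\big),\qquad Q(x)[\nu]=\tfrac12\|B(x)\nu\|^2,\\
  w(z)=A(x)\nabla f(x)+B(x)\nu,\qquad \eta(z)=\tfrac12\|w(z)\|^2.
\end{gather*}
In this notation the augmented Lagrangian of \cite{DI,DII} is
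\[
  \LL(z,c)=f(x)+\ip{\lambda}{F(x)}+\frac c2(1+\|\lambda\|^2)\phi(\|F(x)\|^2)
  +\ip{\mu}{a}+\frac q2|a|^2+\eta(z)
\]
for $x\in\Omega$, where
\[
  q=\frac{c(1+|\mu|^2)}{\psi(g_+(x))},\qquad a=\max\{g(x),-\mu/q\},
\]
and $\LL(z,c)=+\infty$ for $x\notin\Omega$. Its sublevel sets are $S_c(t)=\{z\mid\LL(z,c)\le t\}$.

The form $Q(y)$ is positive definite exactly when the joint derivative of $F$ and the active $g_i$ at $y$ is surjective \cite[Lemma~3.3]{DI}. In that case the Lagrange multiplier rule holds at $y$ \cite{ZK}: if $y$ locally minimizes a $C^1$ function on $\FF$, then KKT multipliers exist.

For a locally Lipschitz function $\varphi$ we use Clarke's directional derivative and subdifferential \cite{Clarke}:
\[
  \varphi^\circ(z;h)=\limsup_{z'\to z,\ t\downarrow0}\frac{\varphi(z'+th)-\varphi(z')}{t},\qquad
  \partial\varphi(z)=\{\zeta\mid\ip{\zeta}{h}\le\varphi^\circ(z;h)\ \forall h\}.
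\]
The set $\partial\varphi(z)$ is nonempty and reduces to the gradient for $C^1$ functions. We call $z$ \emph{stationary} if $0\in\partial\varphi(z)$.

\subsection{The normal form}

For $y\in\FF$ introduce the normal cone $N(y)$ and the stationarity measure $s(y)$:
\begin{gather*}
  \Lambda(y)=\{\xi\in K^\circ\mid\ip{\xi}{G(y)}=0\},\qquad N(y)=A(y)^*\Lambda(y),\\
  s(y)=\dist(-\nabla f(y),N(y)).
\end{gather*}
The model function and its sublevel sets, with the topology of $X\times X\times Y$, are
\begin{gather*}
  \MM(y,v,u)=f(y)+\|v\|^2+\|u\|^2,\\
  \NN(t)=\{(y,v,u)\mid y\in\FF,\ v\in N(y),\ u\in Y,\ \MM(y,v,u)\le t\}.
\end{gather*}
Fix a level $\gamma>f_*$, and put $U(\delta)=\{x\in X\mid f(x)<\gamma+\delta,\ \theta(x)<\delta\}$.

\begin{theorem}\label{thm:main}
Suppose that, for some positive numbers $r,\varepsilon,\ell,\sigma$:
\begin{itemize}
\item[(A1)] $\phi$ is continuously differentiable near $0$, $\phi'(0)>0$, and $f+r\theta^2$ is bounded below on $\Omega$;
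\item[(A2)] $|g|$, $\|\nabla f\|$ and $\|A\|$ do not exceed $\ell$ on $U(\varepsilon)$, and $\nabla f$ and $A$ are $\ell$-Lipschitz on every ball contained in $U(\varepsilon)$;
\item[(A3)] $Q(x)[\nu]\ge\sigma\|\nu\|^2$ for all $x\in U(\varepsilon)$ and $\nu\in Y$.
\end{itemize}
Then there are $c_*,C>0$ with the following properties for every $c\ge c_*$.
\begin{enumerate}
\item There is a homeomorphism $\Theta$ of $\NN(\gamma)$ onto $S_c(\gamma)$ such that
\begin{equation}\label{eq:normal}
  \LL(\Theta(y,v,u),c)=f(y)+\|v\|^2+\|u\|^2\qquad\forall(y,v,u)\in\NN(\gamma).
\end{equation}
\item $\Theta(x_*,0,0)=(x_*,\nu_*)$ for every KKT point $(x_*,\nu_*)$ with $f(x_*)\le\gamma$.
\item The function $\LL(\cdot,c)$ is Lipschitz near each $z\in S_c(\gamma)$, and
\[
  C^{-1}R(z)\le\|\zeta\|\le CcR(z)\qquad\forall\zeta\in\partial\LL(z,c).
\]
\item For each $z\in S_c(\gamma)$ there is $y\in\FF$ such that, for all $\zeta\in\partial\LL(z,c)$,
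\[
  \|x-y\|+s(y)+\|w(z)\|\le C\|\zeta\|,\qquad|\LL(z,c)-f(y)|\le Cc\|\zeta\|^2.
\]
\end{enumerate}
\end{theorem}

We postpone the proof to the appendix.

\begin{remark}\label{rem:compare}
The first three assumptions of \cite[Thm.~1]{DII} imply (A1)--(A3). They require that $\phi$ be $C^1$ with $\phi'(0)>0$ and that the data be $C^2$. They also require that, on the set
\[
  \{x\in\Omega\mid f(x)+r\theta(x)^2\le\gamma+\varepsilon\},
\]
the data and their first two derivatives be bounded and $Q$ be uniformly positive definite. This set contains $U(\varepsilon')$ for small $\varepsilon'>0$, and $f+r\theta^2$ is bounded below both on it and on its complement in $\Omega$. The fourth assumption, attainment of the minimum of $\LL(\cdot,c_n)$ for some $c_n\to\infty$, has no counterpart here.
\end{remark}

\begin{remark}
By Lemma~\ref{lem:geom} below, for $y\in\FF(\gamma)$ the cone $N(y)$ is the proximal normal cone to $\FF$ at $y$. Thus the model depends only on $\FF$ and the restriction of $f$ to $\FF$. The choices of $c$, $\phi$, $\psi$ and of the constraints describing $\FF$ affect only the change of variables.
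\end{remark}

\begin{remark}
In general $\Theta$ cannot be locally Lipschitz, even for linear data. Take $X=\R$, $f(x)=x$, $g(x)=-x$ and no equality constraints. Any $\Theta$ satisfying \eqref{eq:normal} sends the origin to the unique minimizer $z_*=(0,1)$ of $\LL(\cdot,c)$. Statement~3 gives $\LL(z,c)\le C'\|z-z_*\|^2$ near $z_*$. Hence $\|\Theta(y,0,0)-z_*\|\ge\sqrt{y/C'}$ for small $y>0$.
\end{remark}

\section{Applications to critical point theory}\label{sec:crit}

In this section (A1)--(A3) hold, $c\ge c_*$ is fixed, and $\LL=\LL(\cdot,c)$. By Remark~\ref{rem:compare}, the first corollary contains \cite[Thm.~1]{DII}. It also adds the converse of the last assertion of that theorem.

\begin{corollary}\label{cor:exact}
One has $\inf\LL=f_*$. A point $z\in S_c(\gamma)$ is stationary for $\LL$ if and only if it is a KKT point, and then $\LL(z)=f(x)$. It is a global (local, strict local) minimizer of $\LL$ if and only if it is a KKT point and $x$ is a global (local, strict local) solution of $(\mathcal P)$.
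\end{corollary}

\begin{proof}
The first two claims follow from statements 1--3 of Theorem~\ref{thm:main}. Unless $v=0$ and $u=0$, the function $t\mapsto\MM(y,tv,tu)$ is strictly increasing on $[0,1]$. So the minimizers of $\MM$ on $\NN(\gamma)$ of each of the three kinds are the points $(y,0,0)$, where $y$ is a minimizer of the same kind of $f$ on $\FF(\gamma)$. Minimality relative to a sublevel set is the same as minimality. Finally, such a point $y$ has a multiplier $\nu$ by (A3), and $\Theta(y,0,0)=(y,\nu)$.
\end{proof}

Next we compare the topology of the two problems. Below $H_j$ denotes singular homology.

\begin{corollary}\label{cor:top}
The map $\iota(y)=\Theta(y,0,0)$ embeds $\FF(\gamma)$ in $S_c(\gamma)$, and $\LL\circ\iota=f$. There is a strong deformation retraction of $S_c(\gamma)$ onto $\iota(\FF(\gamma))$ along which $\LL$ does not increase. Moreover:
\begin{enumerate}
\item for $t'\le t\le\gamma$ the pairs $(S_c(t),S_c(t'))$ and $(\FF(t),\FF(t'))$ are homotopy equivalent;
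\item at a KKT point $z_*$ with $t=f(x_*)\le\gamma$ the critical groups agree:
\[
  H_j\big(S_c(t),S_c(t)\setminus\{z_*\}\big)\cong H_j\big(\FF(t),\FF(t)\setminus\{x_*\}\big)\qquad\forall j\ge0;
\]
\item for KKT points $z_0,z_1$, the infimum of $\sup\LL$ over paths from $z_0$ to $z_1$ in $X\times Y$ equals the infimum of $\sup f$ over paths from $x_0$ to $x_1$ in $\FF$, provided one of these numbers is less than $\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Transport the deformation $(y,v,u)\mapsto(y,\tau v,\tau u)$, $0\le\tau\le1$, by $\Theta$. It preserves every sublevel set and fixes the KKT points, which gives assertions 1 and 3. For $t=f(x_*)$ the only point of $\NN(t)$ with first component $x_*$ is $(x_*,0,0)$. Hence the deformation also preserves the complement of this point in $\NN(t)$, which gives assertion 2.
\end{proof}

We say that $(\mathcal P)$ satisfies the \emph{Palais--Smale condition} at a level $t$ if every sequence $y_n\in\FF$ with $f(y_n)\to t$ and $s(y_n)\to0$ has a convergent subsequence. It has the \emph{{\L}ojasiewicz exponent} $\vartheta$ at $x_*$ if $|f(y)-f(x_*)|^\vartheta\le C's(y)$ for some $C'$ and all feasible $y$ near $x_*$. For $\LL$ the same notions are defined with $\dist(0,\partial\LL(z))$ in place of $s(y)$.

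\begin{corollary}\label{cor:metric}
For $t<\gamma$, the Palais--Smale condition at the level $t$ holds for $\LL$ if and only if it holds for $(\mathcal P)$. If $z_*$ is a KKT point with $f(x_*)<\gamma$ and $\vartheta\in[1/2,1)$, then $\LL$ has the {\L}ojasiewicz exponent $\vartheta$ at $z_*$ if and only if $(\mathcal P)$ has it at $x_*$.
\end{corollary}

\begin{proof}
By (A3), the operator $B(x)$ is invertible on $U(\varepsilon)$, and there
\begin{equation}\label{eq:nu}
  \nu=B(x)^{-1}\big(w(z)-A(x)\nabla f(x)\big).
\end{equation}
Statement 4 of Theorem~\ref{thm:main} turns a Palais--Smale sequence $z_n$ of $\LL$ into a Palais--Smale sequence $y_n$ of $(\mathcal P)$ at the same level, with $x_n-y_n\to0$ and $w(z_n)\to0$. By \eqref{eq:nu}, $z_n$ converges along any subsequence along which $y_n$ does. If $(\mathcal P)$ has the exponent $\vartheta$ and $z$ is near $z_*$, then every $\zeta\in\partial\LL(z)$ is small by statement 3. Statement 4 then gives
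\[
  |\LL(z)-\LL(z_*)|\le(C's(y))^{1/\vartheta}+Cc\|\zeta\|^2=O(\|\zeta\|^{1/\vartheta}).
\]

Conversely, let $y\in\FF(\gamma)$. The convex cone $N(y)$ is closed, because $A(y)^*$ is bounded below on the closed subspace $\{\nu\mid\mu_ig_i(y)=0\ \forall i\}$ by (A3). Choose $\xi\in\Lambda(y)$ with $\|\nabla_xL(y,\xi)\|=s(y)$, and put $z_y=(y,\xi)$. Then
\[
  R(z_y)=s(y),\qquad\|w(z_y)\|\le\ell s(y),\qquad 0\le\LL(z_y)-f(y)\le\ell^2s(y)^2.
\]
By statement 3, the map $y\mapsto z_y$ sends Palais--Smale sequences at a level $t<\gamma$ to Palais--Smale sequences at that level. The {\L}ojasiewicz inequality for $(\mathcal P)$ needs checking only when $y$ is near $x_*$ and $s(y)$ is small. Then $z_y$ is near $z_*$ by \eqref{eq:nu}, and the inequality for $\LL$ yields $|f(y)-f(x_*)|=O(s(y)^{1/\vartheta})$.
\end{proof}

\section{An application to the calculus of variations}\label{sec:var}

Let $E\subset\R^n$ be a nonempty bounded open set. In the space $X=W^{1,2}_0(E;\R^d)$ with the norm $\|\nabla u\|_2$ consider the isoperimetric problem
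\begin{equation}\label{eq:iso}
  \min\ \mathcal I(u)=\int_Ef_0(u,\nabla u,x)\,dx\quad\text{subject to}\quad F(u)=\|u\|_2^2-1=0.
\end{equation}
With $\phi(t)=t$, its augmented Lagrangian is
\[
  \LL(u,\lambda,c)=\mathcal I(u)+\lambda F(u)+\frac c2(1+\lambda^2)F(u)^2
  +\frac12\ip{\nabla F(u)}{\nabla\mathcal I(u)+\lambda\nabla F(u)}^2.
\]
The next result needs neither convexity of the integrand nor second order differentiability of $\mathcal I$.

\begin{theorem}\label{thm:iso}
Let $f_0=f_0(u,p,x)$ be a Carath\'eodory function, differentiable in $(u,p)$, whose gradient in $(u,p)$ is Lipschitz in $(u,p)$ uniformly in $x$. Suppose that $f_0(0,0,\cdot)\in L^1$, $\nabla_{(u,p)}f_0(0,0,\cdot)\in L^2$, and
\[
  f_0(u,p,x)\ge k_0|p|^2-k_1|u|^2-k_2(x)
\]
for some $k_0,k_1>0$ and $k_2\in L^1(E)$. Then, for every $\gamma$ greater than the optimal value of \eqref{eq:iso}, the conclusions of Theorem~\ref{thm:main} and Corollaries~\ref{cor:exact}--\ref{cor:metric} hold for this problem.
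\end{theorem}

\begin{proof}
Taylor's formula for the integrand and the Poincar\'e inequality show that $\mathcal I$ and $F$ are Fr\'echet differentiable with globally Lipschitz gradients. Since
\[
  \mathcal I(u)\ge k_0\|u\|_X^2-k_1(F(u)+1)-\|k_2\|_1,
\]
the function $\mathcal I+F^2$ is bounded below, and $\|u\|_X\le\rho$ on $U(1/2)$ for some $\rho$. This gives (A1) and (A2). On $U(1/2)$ one has $\ip{\nabla F(u)}{u}=2\|u\|_2^2>1$. Therefore $Q(u)[\lambda]=\frac12\|\nabla F(u)\|^4\lambda^2\ge\lambda^2/(2\rho^4)$, which is (A3).
\end{proof}

\begin{remark}
(i) Let $d=1$ and $f_0=|p|^2$, and let $t_1\le t_2\le\dots$ be the Dirichlet eigenvalues of $E$. If $t_j\le t<t_{j+1}$, then $\FF(t)$ deforms onto the unit sphere of the span of the first $j$ eigenfunctions: shrink the orthogonal component and normalize. Thus, for large $c$, the set $S_c(t)$ has the homotopy type of the $(j-1)$-dimensional sphere.

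(ii) Let $E=(0,1)$, $d=2$ and
\[
  f_0=\frac{(p_1^2-1)^2}{1+p_1^2}+10u_1^2+p_2^2.
\]
For feasible $u$ one has $\mathcal I(u)\ge\pi^2$, and equality would force both $u_1=0$ and $|u_1'|=1$ a.e. Small sawtooth functions $u_1$, with $u_2$ a multiple of $\sin\pi x$, show that the optimal value is $\pi^2$. Theorem~\ref{thm:iso} applies, although neither this problem nor, for large $c$, its augmented Lagrangian has a global minimizer.
\end{remark}

\section*{Appendix. The proof of Theorem~\ref{thm:main}}

The argument consists of six lemmas. The first two describe the feasible set and introduce a nonsmooth penalty function $\Psi\ge\LL$. The next three use a common descent flow to transform $\LL$ into $\Psi$. The last one transforms $\Psi$ into $\MM$.

We write $\LL=\LL(\cdot,c)$ and $\varrho(x)=\dist(x,\FF)$. The letter $C$ denotes positive constants, possibly different at each occurrence, that are independent of $c$ and of the points considered.

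Put $\varkappa=\sqrt{2\sigma}$. Decreasing $\varepsilon$, we may assume that $\varepsilon\le1$, that $\varepsilon^2\le\varkappa/2$, that $\phi$ is $C^1$ on $[0,\varepsilon^2]$, and that $\psi\ge\psi(0)/2$ at points of norm at most $\varepsilon$. As $B(x)$ is self-adjoint and positive semidefinite, (A3) means that $B(x)\ge\varkappa I$. Thus $\|B(x)^{-1}\|\le1/\varkappa$ and
\begin{equation}\label{eq:cq}
  \|A(x)^*\nu\|^2+\sum_{i=1}^mg_i(x)^2\mu_i^2\ge\varkappa\|\nu\|^2\qquad\forall x\in U(\varepsilon),\ \nu\in Y.
\end{equation}
The functions $f$ and $\theta$ are $\ell$-Lipschitz along a segment as long as it stays in $U(\varepsilon)$. Considering the first exit point, we get
\begin{equation}\label{eq:ball}
  x\in U(\delta),\quad\|x'-x\|\le\rho,\quad\delta+\ell\rho\le\varepsilon
  \quad\Longrightarrow\quad x'\in U(\delta+\ell\rho).
\end{equation}
All Lipschitz and Taylor estimates below are applied on balls of this kind.

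The first lemma is a uniform version of standard facts about prox-regular sets, cf.\ \cite{PRT}.

\begin{lemma}\label{lem:geom}
There is $\delta\in(0,\varepsilon/2)$ such that:
\begin{itemize}
\item[(a)] $\varrho\le C\theta$ and $\theta\le\ell\varrho$ on $U(\delta)$;
\item[(b)] each $x\in U(\delta)$ has a unique nearest point $P(x)$ in $\FF$, one has $x-P(x)\in N(P(x))$, and $P$ is locally Lipschitz on $U(\delta)$;
\item[(c)] if $y\in\FF\cap U(\delta)$, $v\in N(y)$ and $\|v\|\le\delta$, then $y$ is the only point of $\FF$ nearest to $y+v$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ is independent of $\delta$. Each step takes place in a ball of radius $C\delta$ centred in $U(\delta)$. For small $\delta$ such a ball lies in $U(\varepsilon)$ by \eqref{eq:ball}.

On $U(\varepsilon)\setminus\FF$ one has $\nabla\theta=A^*\nu$ with the unit vector $\nu=(F,g_+)/\theta$. So \eqref{eq:cq} gives $\|\nabla\theta\|^2\ge\varkappa-\theta^2\ge\varkappa/2$ there. For $x\in U(\delta)$, Ekeland's principle \cite{Ekeland} provides a point $y$ with $\|y-x\|\le2\theta(x)/\sqrt\varkappa$ that minimizes $\theta+\frac12\sqrt\varkappa\,\|\cdot-y\|$. If $y\notin\FF$, then $\|\nabla\theta(y)\|^2\le\varkappa/4$, which is impossible. This proves the first inequality in (a). The second follows from the Lipschitz continuity of $\theta$.

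Let $y,y'\in\FF$ lie in one of our balls, and let $v=A(y)^*\xi$ with $\xi\in\Lambda(y)$. Then $\|\xi\|\le\|v\|/\sqrt\varkappa$ by \eqref{eq:cq}, and $\ip{\xi}{G(y')-G(y)}\le0$. Taylor's formula yields
\begin{equation}\label{eq:hypo}
  \ip{v}{y'-y}\le C\|v\|\,\|y'-y\|^2.
\end{equation}
In the situation of (c), suppose that $y'\in\FF$ and $\|y+v-y'\|\le\|v\|$. Then $\|y'-y\|\le2\delta$ and $\|y'-y\|^2\le2\ip{v}{y'-y}\le C\delta\|y'-y\|^2$. Hence $y'=y$ if $\delta$ is small.

If $y$ is a nearest point to $x\in U(\delta)$, then $x-y\in N(y)$ by the multiplier rule. Let also $y'$ be a nearest point to $x'\in U(\delta)$, where $\|x-x'\|\le\delta$. By (a) and \eqref{eq:hypo},
\begin{align*}
  \|y-y'\|^2&=\ip{x-x'}{y-y'}+\ip{x-y}{y'-y}+\ip{x'-y'}{y-y'}\\
  &\le\|x-x'\|\,\|y-y'\|+C\delta\|y-y'\|^2.
\end{align*}
So $\|y-y'\|\le2\|x-x'\|$ for small $\delta$, which gives uniqueness and the Lipschitz property. The points having a nearest point in a given nonempty closed subset of a Hilbert space are dense \cite{Edelstein}. If such points converge to $x\in U(\delta)$, their nearest points form a Cauchy sequence, whose limit is a nearest point to $x$.
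\end{proof}

Fix this $\delta$ and a lower bound $b$ of $f+r\theta^2$ on $\Omega$. Note that $b\le f_*$. Define
\begin{gather*}
  Z=\{z\mid x\in U(\delta/2),\ \eta(z)<\gamma-b+1\},\qquad D=\{z\mid\LL(z)<\gamma+\delta/4\},\\
  \Pi=\LL-f-\eta,\qquad e=(F(x),a),\qquad\omega=\min\{\phi'(0),1/\psi(0)\}.
\end{gather*}
The set $Z$ is open and independent of $c$, and $\|w\|+\|\nu\|\le C$ on $Z$ by \eqref{eq:nu}. Also $G(x)-e\in K$, so $\|e\|\ge\theta(x)$.

\begin{lemma}\label{lem:local}
There is $k\ge\ell+1$, independent of $c$, such that
\[
  \LL(z)\le\Psi(z):=f(x)+k\big(\varrho(x)+c\varrho(x)^2\big)+\eta(z)\qquad\forall z\in Z.
\]
For large $c$ the function $\LL$ is bounded below, $S_c(\gamma)$ is closed, $D$ is an open subset of $Z$, and $\varrho(x)\le Cc^{-1/2}$ on $D$.
\end{lemma}

\begin{proof}
The vector $a$ minimizes $\ip{\mu}{a'}+\frac q2|a'|^2$ over $a'\ge g(x)$. On $Z$ one has $q\le Cc$ and $\phi(\|F\|^2)\le C\|F\|^2$. Consequently,
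\begin{equation}\label{eq:upper}
  \Pi(z)\le\ip{\nu}{e'}+Cc\|e'\|^2\qquad\forall z\in Z,\ e'\in G(x)-K.
\end{equation}
The choice $e'=(F(x),g_+(x))$ and Lemma~\ref{lem:geom}(a) give $\Pi\le C(\varrho+c\varrho^2)$, which proves the first claim.

The lower estimate follows \cite[Lemma~3.2]{DI}. Since $\phi(t)\ge\omega t$ and $q\ge c\omega(1+|\mu|^2)$, for $x\in\Omega$ we have
\begin{equation}\label{eq:lower}
  \Pi\ge\ip{\nu}{e}+\frac{c\omega}2\big(\|e\|^2+\|\lambda\|^2\|F\|^2+|\mu|^2|a|^2\big)
  \ge\frac{c\omega}2\theta^2-\frac1{c\omega}.
\end{equation}
Thus $\LL+1/(c\omega)$ is at least $f$, and also at least $b+(c\omega/2-r)\theta^2+\eta$. For large $c$ it follows that $\LL$ is bounded below, that $D\subset Z$, and that $\varrho\le C\theta\le Cc^{-1/2}$ on $D$. The closure of $D$ lies in the open set $\{\theta<\varepsilon\}\times Y$, where $\LL$ is continuous. Hence $D$ is open and $S_c(\gamma)$ is closed.
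\end{proof}

From now on $c$ is large and $\alpha=c^{-2/5}$. This choice ensures that
\begin{equation}\label{eq:alpha}
  c\alpha^2\ge1,\qquad\text{while}\quad\alpha\to0,\quad c\alpha^3\to0\quad\text{as }c\to\infty.
\end{equation}
By (A2) there is a constant $C_1$ such that $w$ is $C_1$-Lipschitz in $x$ near each point of $Z$. For $z\in D$ define
\begin{gather*}
  y=P(x-\alpha\nabla f(x)),\qquad d=y-x,\qquad
  \Gamma=\big(\alpha^{-2}\|d\|^2+\|w(z)\|^2\big)^{1/2},\\
  V(z)=\big(d,\ -\alpha(C_1^2+1)B(x)^{-1}w(z)\big).
\end{gather*}
By \eqref{eq:ball} and Lemma~\ref{lem:geom}, the field $V$ is well defined and locally Lipschitz on $D$. Clearly $C^{-1}\alpha\Gamma\le\|V\|\le C\alpha\Gamma$ and $\varrho(x)\le\|d\|\le\alpha\Gamma$. Lemma~\ref{lem:geom}(b) provides $\xi\in\Lambda(y)$ with
\begin{equation}\label{eq:xi}
  \nabla f(x)+A(y)^*\xi=-d/\alpha.
\end{equation}
Put $\chi=\ip{\xi}{G(x)}$. Since $G(x)-e\in K$, we have $\chi\le\ip{\xi}{e}$.

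\begin{lemma}\label{lem:field}
On $D$ one has $\Gamma\le C$, $|\chi|\le C\|d\|$, and
\begin{gather}
  \|\nu-\xi\|+R(z)+s(y)\le C\Gamma,\label{eq:res}\\
  \big|\ip{\nabla f(x)}{d}+\alpha^{-1}\|d\|^2-\chi\big|\le C\|d\|^2,\label{eq:df}\\
  -C\Gamma^2/c\le\Pi(z)-\chi\le Cc\Gamma^2.\label{eq:chi}
\end{gather}
The zeros of $V$ are exactly the KKT points lying in $D$.
\end{lemma}

\begin{proof}
Since $\varrho(x)\le Cc^{-1/2}\le C\alpha$, we have $\|d\|\le\varrho(x)+2\alpha\ell\le C\alpha$. Hence $\Gamma\le C$, and $\|\xi\|\le C$ by \eqref{eq:xi} and \eqref{eq:cq}. As $\chi=\ip{\xi}{G(x)-G(y)}$, we get $|\chi|\le C\|d\|$ and $|\chi+\ip{\xi}{A(y)d}|\le C\|d\|^2$. Together with \eqref{eq:xi}, this proves \eqref{eq:df}.

By \eqref{eq:xi}, both $\nabla_xL(x,\xi)$ and $\nabla_xL(y,\xi)$ have norm at most $C\Gamma$. In particular, $s(y)\le C\Gamma$. Let $\xi_i$ be the coordinates of the $\R^m$-component of $\xi$. Then $g_i(x)^2\xi_i=g_i(x)(g_i(x)-g_i(y))\xi_i$, so $\|w(x,\xi)\|\le C\Gamma$. The identity $B(x)(\nu-\xi)=w(x,\nu)-w(x,\xi)$ now gives $\|\nu-\xi\|\le C\Gamma$. Since $F(y)=0$ and $\max\{g_i(y),-\xi_i\}=0$, it follows that $R(z)\le C\Gamma$.

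By the first inequality in \eqref{eq:lower},
\[
  \Pi-\chi\ge\ip{\nu-\xi}{e}+\frac{c\omega}2\|e\|^2\ge-C\Gamma^2/c.
\]
Taking $e'=G(x)-G(y)$ in \eqref{eq:upper}, we get $\Pi-\chi\le\ip{\nu-\xi}{e'}+Cc\|e'\|^2\le Cc\Gamma^2$.

If $V(z)=0$, then $R(z)=0$. Conversely, at a KKT point $w(z)=0$ and $-\alpha\nabla f(x)\in N(x)$, so $y=x$ by Lemma~\ref{lem:geom}(c).
\end{proof}

Let $\Delta=\Psi-\LL$. We write $\varphi^+(z;h)=\limsup_{t\downarrow0}(\varphi(z+th)-\varphi(z))/t$, so that $\varphi^+\le\varphi^\circ$. The next lemma shows that both $\LL$ and $\Psi$ decrease along $V$. The extra term $-\Delta$ is what will make the change of variables continuous at KKT points.

\begin{lemma}\label{lem:descent}
For large $c$ the functions $\LL$ and $\Psi$ are locally Lipschitz on $D$, and for all $z\in D$
\[
  \LL^\circ(z;V(z))\le-\frac\alpha2\Gamma^2,\qquad
  \Psi^+(z;V(z))\le-\frac\alpha2\Gamma^2-\Delta(z),\qquad
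  0\le\Delta(z)\le Cc\Gamma.
\]
\end{lemma}

\begin{proof}
\emph{Derivatives.} The expression
\[
  \ip{\mu}{a}+\frac q2|a|^2=\frac1{2q}\big(|(\mu+qg)_+|^2-|\mu|^2\big)
\]
is a $C^1$ function of the independent variables $g$, $\mu$ and $q>0$. Its partial derivatives are $(\mu+qg)_+=\mu+qa$, $a$ and $|a|^2/2$, respectively. As a function of $z\in Z$, the coefficient $q$ is locally Lipschitz with constant $Cc$. Put
\[
  q_0=c(1+\|\lambda\|^2)\phi'(\|F(x)\|^2),\qquad\widehat\nu=(\lambda+q_0F(x),\ \mu+qa).
\]
Then $c\omega\le q_0,q\le Cc$. It follows that $\LL$ and $\Psi$ are locally Lipschitz, and for every $h=(h_x,h_\nu)$
\begin{equation}\label{eq:derivs}
\begin{split}
  \Pi^\circ(z;h)&\le\ip{\widehat\nu}{A(x)h_x}+\ip{e}{h_\nu}+Cc\|e\|^2\|h\|,\\
  \eta^\circ(z;h)&\le C_1\|w\|\,\|h_x\|+\ip{w}{B(x)h_\nu}.
\end{split}
\end{equation}
For $h=V$ the second inequality gives $\eta^\circ(z;V)\le\|d\|^2/(4\alpha)-\alpha\|w\|^2$. With \eqref{eq:df} we obtain
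\begin{equation}\label{eq:common}
  (f+\eta)^\circ(z;V)\le\chi-\big(\tfrac34-C\alpha\big)\alpha\Gamma^2.
\end{equation}

\emph{Descent of $\LL$.} We have $\widehat\nu\in K^\circ$, so $\ip{\widehat\nu}{G(y)}\le0$. Moreover, $a_i=g_i(x)$ whenever $\mu_i+qa_i>0$. Therefore
\[
  \ip{\widehat\nu}{G(x)}=\ip{\widehat\nu}{e}\ge\ip{\nu}{e}+c\omega\|e\|^2.
\]
Since $\|\widehat\nu\|\le C(1+c\|e\|)$, Taylor's formula yields
\[
  \ip{\widehat\nu}{A(x)d}\le-\ip{\nu}{e}-c\omega\|e\|^2+C(1+c\|e\|)\alpha^2\Gamma^2.
\]
Insert this into \eqref{eq:derivs} and add \eqref{eq:common}. Using $\chi-\ip{\nu}{e}\le C\Gamma\|e\|$, $\Gamma\le C$ and $c\alpha^2\ge1$, we find
\[
  \LL^\circ(z;V)\le-\big(\tfrac34-C\alpha\big)\alpha\Gamma^2-c(\omega-C\alpha)\|e\|^2+Cc\alpha^2\Gamma\|e\|.
\]
The last term is at most $\frac12c\omega\|e\|^2+C(c\alpha^3)\alpha\Gamma^2$. By \eqref{eq:alpha}, the first inequality of the lemma holds for large $c$.

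\emph{Descent of $\Psi$.} For $t\in[0,1]$ let $y_t=(1-t)P(x)+ty$. This point is within $C\alpha$ of $x$, so it lies in $U(\delta)$. Since $\|y-P(x)\|\le2\|d\|$ and $K$ is convex,
\[
  \varrho(y_t)\le C\theta(y_t)\le C\|G(y_t)-(1-t)G(P(x))-tG(y)\|\le Ct\|d\|^2.
\]
Also $\|x+td-y_t\|=(1-t)\varrho(x)$. Hence $\varrho^+(x;d)\le-\varrho(x)+C\|d\|^2$, and \eqref{eq:common} gives
\[
  \Psi^+(z;V)\le\chi-\big(\tfrac34-C\alpha\big)\alpha\Gamma^2+k(1+2c\varrho)(-\varrho+C\alpha^2\Gamma^2).
\]
On the other hand, Lemma~\ref{lem:local} and \eqref{eq:chi} imply that
\begin{equation}\label{eq:Delta}
  0\le\Delta=k(\varrho+c\varrho^2)-\Pi\le k(\varrho+c\varrho^2)-\chi+C\Gamma^2/c.
\end{equation}
When these two estimates are added, the terms $\chi$ and $k\varrho$ cancel. As $1/c\le\alpha^2$ and $\Gamma\le C$, we are left with
\[
  \Psi^+(z;V)+\Delta\le-\big(\tfrac34-C\alpha\big)\alpha\Gamma^2-kc\varrho^2+Cc\alpha^2\varrho\Gamma.
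\]
The sum of the last two terms is at most $C(c\alpha^3)\alpha\Gamma^2$, which proves the second inequality. The third follows from \eqref{eq:Delta}, because $\varrho+|\chi|\le C\Gamma\le C$.
\end{proof}

Let $T=\{z\in Z\mid\Psi(z)\le\gamma\}$. By Lemma~\ref{lem:local}, $T\subset S_c(\gamma)$. At a KKT point with $f(x)\le\gamma$ one has $\LL=\Psi=f(x)$, so these two sets contain the same KKT points.

\begin{lemma}\label{lem:flow}
For large $c$ there is a homeomorphism $\Phi$ of $S_c(\gamma)$ onto $T$ that fixes the KKT points and satisfies $\Psi\circ\Phi=\LL$.
\end{lemma}

\begin{proof}
Consider the equation $\dot z=V(z)$ in $D$. By Lemma~\ref{lem:descent}, along each solution
\begin{equation}\label{eq:ode}
  \frac{d}{dt}\LL\le-\frac\alpha2\Gamma^2,\qquad\frac{d}{dt}\Psi\le-\frac\alpha2\Gamma^2-\Delta\qquad\text{for a.e. }t.
\end{equation}
A nonconstant solution never meets a zero of $V$, so both functions strictly decrease along it. The field $V$ is bounded and $S_c(\gamma)$ is closed in $X\times Y$. Hence a solution can be continued in either direction of time as long as it stays in $S_c(\gamma)$.

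Suppose that a forward or backward half-trajectory stays in $S_c(\gamma)$. Since $\LL$ is bounded there, $\Gamma^2$ is integrable along it, and so $\liminf\Delta=0$. Therefore the monotone functions $\LL$ and $\Psi$ have the same limit along this half-trajectory.

\emph{Definition of $\Phi$.} Let $z\in S_c(\gamma)$. If $V(z)=0$, set $\Phi(z)=z$. Otherwise let $z(t)$ be the solution with $z(0)=z$. It stays in $S_c(\gamma)$ for $t\ge0$, and
\[
  \Psi(z(0))\ge\LL(z)>\lim_{t\to\infty}\LL(z(t))=\lim_{t\to\infty}\Psi(z(t)).
\]
So there is a unique $\tau\ge0$ with $\Psi(z(\tau))=\LL(z)$. Set $\Phi(z)=z(\tau)\in T$.

\emph{Bijectivity.} The map $\Phi$ is injective, since it preserves trajectories and $\LL$ is injective on each of them. Let $z'\in T$ and $V(z')\ne0$. If $\LL<\Psi(z')$ held on the whole backward half-trajectory of $z'$, that half-trajectory would stay in $S_c(\gamma)$. Along it we would have $\lim\LL=\lim\Psi>\Psi(z')$, a contradiction. As $\LL(z')\le\Psi(z')$, the half-trajectory contains a point $z$ with $\LL(z)=\Psi(z')$, and $\Phi(z)=z'$.

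\emph{Continuity where $V\ne0$.} For small $t>0$ one has $\Psi(z(\tau+t))<\LL(z)<\Psi(z(\tau-t))$. These strict inequalities persist for nearby initial points. Hence $\tau$ and $\Phi$ are continuous at $z$. Exchanging the roles of $\LL$ and $\Psi$ gives the same conclusion for $\Phi^{-1}$.

\emph{Continuity at the zeros of $V$.} The time $\tau$ need not be bounded near these points, so we estimate the displacement instead. We claim that
\begin{equation}\label{eq:move}
  \|\Phi(z)-z\|^2\le C\sqrt{\Delta(z)\,\Delta(\Phi(z))}\qquad\forall z\in S_c(\gamma).
\end{equation}
We may assume that $V(z)\ne0$ and $\tau>0$. Put
\[
  I=\frac\alpha2\int_0^\tau\Gamma(z(t))^2\,dt>0,\qquad p(t)=\Psi(z(t))-\Psi(z(\tau)).
\]
Since $\Psi(z(\tau))=\LL(z(0))$, for $t\in[0,\tau]$ we have
\[
  \Delta(z(t))=p(t)+\big(\LL(z(0))-\LL(z(t))\big).
\]
By \eqref{eq:ode}, the two summands are at least $\frac\alpha2\int_t^\tau\Gamma^2$ and $\frac\alpha2\int_0^t\Gamma^2$, respectively. Thus $\Delta(z(t))\ge\max\{p(t),I\}$. The second inequality in \eqref{eq:ode} now gives $\dot p\le-\sqrt{pI}$ a.e. As $p>0$ on $[0,\tau)$, integration yields $\tau\sqrt I\le2\sqrt{p(0)}$. By the Cauchy--Schwarz inequality,
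\[
  \|\Phi(z)-z\|^2\le\tau\int_0^\tau\|V(z(t))\|^2\,dt\le C\tau I\le C\sqrt{p(0)I}.
\]
Here $p(0)=\Delta(z)$ and $I\le\Delta(\Phi(z))$, which proves \eqref{eq:move}.

The function $\Delta$ is continuous and bounded on $D$, and it vanishes at the zeros of $V$. So $\|\Phi(z)-z\|\to0$ whenever either $z$ or $\Phi(z)$ tends to such a zero. Hence both $\Phi$ and $\Phi^{-1}$ are continuous there.
\end{proof}

\begin{lemma}\label{lem:radial}
For large $c$ there is a homeomorphism $J$ of $T$ onto $\NN(\gamma)$ such that $\MM\circ J=\Psi$, and $J(z)=(x,0,0)$ at the KKT points.
\end{lemma}

\begin{proof}
For $z\in T$ put $W(x)=f(x)-f(P(x))+k(\varrho(x)+c\varrho(x)^2)$. Since $k\ge\ell+1$ and $f(P(x))\ge b$,
\[
  \varrho(x)+c\varrho(x)^2\le W(x)\le\gamma-b.
\]
In particular, $\varrho(x)\le t_c:=\sqrt{(\gamma-b)/c}$. Define
\[
  J(z)=\Big(P(x),\ \sqrt{W(x)}\,\frac{x-P(x)}{\varrho(x)},\ \frac{w(z)}{\sqrt2}\Big),
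\]
where the second component is $0$ if $x\in\FF$. The map $J$ is continuous, because $W$ is continuous and vanishes on $\FF$. It satisfies $\MM\circ J=\Psi$, maps $T$ into $\NN(\gamma)$, and takes the required values at KKT points.

To invert it, let $(y,v,u)\in\NN(\gamma)$, so that $\|v\|^2+\|u\|^2\le\gamma-b$. If $v=0$, put $x=y$. Otherwise let $n=v/\|v\|$. For large $c$ and $t\in[0,t_c]$, \eqref{eq:ball} and Lemma~\ref{lem:geom}(c) give $y+tn\in U(\delta/2)$, $P(y+tn)=y$ and $\varrho(y+tn)=t$. Consider the equation
\[
  f(y+tn)-f(y)+k(t+ct^2)=\|v\|^2.
\]
Its left-hand side vanishes at $t=0$ and has derivative at least $1+2ct$. So it has exactly one root $t\in[0,t_c]$. This root depends continuously on $(y,v)$ for $v\ne0$, and $0<t\le\|v\|^2$. Put $x=y+tn$. The last bound shows that $x$ is continuous in $(y,v)$ at $v=0$ as well.

In both cases put $\nu=B(x)^{-1}(\sqrt2\,u-A(x)\nabla f(x))$ and $z=(x,\nu)$. Then $\eta(z)=\|u\|^2$, $z\in Z$ and $\Psi(z)=\MM(y,v,u)\le\gamma$. Hence $z\in T$ and $J(z)=(y,v,u)$. Since $\varrho\le t_c$ on $T$, there is no other preimage. Thus $J$ has a continuous inverse.
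\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:flow} and~\ref{lem:radial}, statements 1 and 2 hold with $\Theta=\Phi^{-1}\circ J^{-1}$.

Let $z\in S_c(\gamma)$ and $\zeta\in\partial\LL(z)$. Lemma~\ref{lem:descent} gives $\frac\alpha2\Gamma^2\le-\ip{\zeta}{V(z)}\le C\alpha\Gamma\|\zeta\|$, that is,
\begin{equation}\label{eq:final}
  \Gamma\le C\|\zeta\|.
\end{equation}
With \eqref{eq:res} this proves the lower bound in statement 3. It also proves the first inequality of statement 4 for $y=P(x-\alpha\nabla f(x))$. By \eqref{eq:df} and Taylor's formula, $|f(y)-f(x)-\chi|\le C\alpha\Gamma^2$. Together with \eqref{eq:chi} and $\eta\le\Gamma^2$, this gives $|\LL(z)-f(y)|\le Cc\Gamma^2$. Now \eqref{eq:final} yields the second inequality of statement 4.

Finally, \eqref{eq:derivs} and the bounds $\|\widehat\nu-\nu\|\le Cc\|e\|$ and $\|e\|\le C$ imply that
\[
  \|\zeta\|\le\|\nabla_xL(x,\nu)\|+Cc\|e\|+C\|w(z)\|.
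\]
For large $c$ one has $q\ge1$, so $|a_i|\le|\max\{g_i(x),-\mu_i\}|$ and $\|e\|\le R(z)$. Since $g$ and $\mu$ are bounded on $Z$, also $|g_i(x)^2\mu_i|\le C|\max\{g_i(x),-\mu_i\}|$, whence $\|w(z)\|\le CR(z)$. Therefore $\|\zeta\|\le CcR(z)$, which completes the proof of statement 3.
\end{proof}

\end{document}
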